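# The information in totals and the efficiency of minimum f-divergence estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that only the total of $N$ independent, identically distributed observations is recorded. For every family that is differentiable in quadratic mean, we show that the Fisher information per observation decreases to the variance of the projection of the score on the additive functions, and that totals are locally asymptotically normal with this information. No moment, density or lattice condition is needed, and the total may be formed in any commutative semigroup. For spread out laws, which include nondegenerate lattice laws and laws with an absolutely continuous component, the limit is the quasi-likelihood information when second moments are locally bounded. Minimum f-divergence estimators are then efficient among all regular estimators based on totals. For spread out laws with finite variance, we also find the leading term of the exact score at each higher order under one mixed moment condition. Under fourth order moment conditions and smoothness of the moments, it follows that for two or more independent cells exactly one f-divergence is second order efficient, in Rao's sense, in all regression models. For dependent cells such a divergence exists locally if and only if a connection determined by the first three moments is flat.

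*Key words and phrases:* Quasi-likelihood, f-divergence, Fisher information, conditional central limit theorem, second order efficiency, dual geometries.

## 1. Introduction

Quasi-likelihood methods use only the relationship between the mean and the variance (Wedderburn (1974), McCullagh (1983)). Vos (1992) considered data in which each cell is a sum of $N$ observations. He embedded the maximum quasi-likelihood (mql) estimator in a family of minimum f-divergence estimators, indexed by a transformation $f$ of the mean. All members have the same asymptotic variance, and it is the smallest attainable by the estimating equations of Ferguson (1958).

This leaves two questions. The first is whether an estimator outside that class, such as one built from the true distribution of the totals, can do better. The second is whether some $f$ reproduces the true likelihood beyond the first order. Both concern the score of an $N$-fold convolution. Asymptotic normality does not determine this score, and we shall see that valid Edgeworth expansions of all orders do not determine it either.

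We find its first order behavior for every family that is differentiable in quadratic mean. Call a function additive if its sum over a sample can always be recovered from the total. Summation preserves the additive part of the score and asymptotically destroys the rest. The limiting score is therefore always the quasi-score of an additive statistic. For spread out laws the additive functions are affine. If second moments are locally bounded, knowledge of the true family then gives no first order advantage over quasi-likelihood.

We next measure the part that is destroyed. Suppose the law is spread out with finite variance, the score $s$ is orthogonal to the polynomials of degree less than $k$, and $E(s^2|X|^{2k-2})<\infty$. Then the score of the total is asymptotically $N^{1-k/2}$ times an explicit Hermite polynomial. For $k=2$ the exponent in the moment condition cannot be lowered. With fourth moments and smoothness of the moments, this case answers the second question. For independent cells with variance $V(\mu)$ and third cumulant $\kappa(\mu)$, the second order efficient transformation solves
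$$
f''/f'=V'/V-\kappa/V^2 .
$$

Section 2 contains the general first order theory, and Section 3 treats spread out laws. In Section 4 we apply the results to minimum f-divergence estimators and give two examples. Sections 5 and 6 discuss earlier work and the limits of the results. Two lemmas are proved in the Appendix.

## 2. Additive functions and the information in a total

Let $G$ be a commutative semigroup with a $\sigma$-field for which addition is measurable. The main case is $G=\mathbb R^n$. Let $X,X_1,X_2,\ldots$ be independent with law $P$, and put $S_N=X_1+\cdots+X_N$. Write $L^2_0$ for the functions in $L^2(P)$ with mean zero.

We use two standard facts about a family $\{P_\beta\}$ that is differentiable in quadratic mean (dqm) at $P=P_\beta$ with score $s$. First, the law of a statistic is again dqm, and its score is the conditional expectation of the original score (Le Cam and Yang (1988), Pollard (2013)). The score of $S_N$ is thus
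$$
U_N(s)=E\Big\{\sum_{i=1}^N s(X_i)\,\Big|\,S_N\Big\}=N\,E\{s(X_1)\mid S_N\}. \tag{2.1}
$$
Second, if the second moment of $h(X)$ is bounded near $\beta$, then its mean has derivative $E(sh)$ at $\beta$ (Ibragimov and Has'minskii (1981), Section I.7). Every $s\in L^2_0$ is the score of some family, so we study (2.1) for arbitrary $s$.

**DEFINITION 2.1.** A function $a\in L_0^2$ is *additive* if, for every $N$, the sum $a(X_1)+\cdots+a(X_N)$ is almost surely equal to a measurable function of $S_N$. The additive functions form a closed subspace $\mathcal A$, and $\Pi$ denotes the orthogonal projection on it.

**THEOREM 2.1.** *For every $P$ and every $s\in L^2_0$, the information per observation $i_N(s)=N^{-1}EU_N(s)^2$ is nonincreasing in $N$ and tends to $\|\Pi s\|^2$. Moreover,*
$$
N^{-1/2}\Big\{U_N(s)-\sum_{i=1}^N\Pi s(X_i)\Big\}\to0\quad\text{in }L^2. \tag{2.2}
$$

PROOF. Let $J_Ns=N^{-1/2}\sum s(X_i)$, which defines an isometry on $L^2_0$, and let $E_N$ be conditional expectation given $S_N$. Put $F_N=E_NJ_Ns$ and $K_N=J_N^*E_NJ_N$. Then $0\le K_N\le1$ and $i_N=\|F_N\|^2=\langle s,K_Ns\rangle$.

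The variable $F_N$ is a centered symmetric function of $X_1,\ldots,X_N$. Let $F_N=\sum_{r\ge1}F_N^{(r)}$ be its Hoeffding decomposition into orthogonal terms of order $r$. The linear term is $F_N^{(1)}=J_NK_Ns$. With $e_N=\|F_N-F_N^{(1)}\|^2$ we have
$$
i_N=\|K_Ns\|^2+e_N. \tag{2.3}
$$
For $M<N$, the inequality $\binom Mr/\binom Nr\le(M/N)^r$ gives
$$
\frac NM\|E(F_N\mid X_1,\ldots,X_M)\|^2=\frac NM\sum_r\frac{\binom Mr}{\binom Nr}\|F_N^{(r)}\|^2\le i_N-\Big(1-\frac MN\Big)e_N. \tag{2.4}
$$

Since $S_N$ is the sum of $S_M$ and a variable independent of $X_1,\ldots,X_M$, we have $E_Ns(X_1)=E_NE_Ms(X_1)$. That is, $F_N=(N/M)^{1/2}E_NF_M$. Hence
$$
i_N=\big\langle F_M,\,(N/M)^{1/2}E(F_N\mid X_1,\ldots,X_M)\big\rangle\le\tfrac12i_M+\tfrac12\{i_N-(1-M/N)e_N\},
$$
and so
$$
(1-M/N)\,e_N\le i_M-i_N. \tag{2.5}
$$
Thus $i_N$ is nonincreasing. Taking $M=\lfloor N/2\rfloor$ shows that $e_N\to0$.

As $s$ was arbitrary, the operators $K_N$ decrease, and therefore converge strongly to a self-adjoint operator $K$. By (2.3), $\langle s,Ks\rangle=\|Ks\|^2$ for all $s$, so $K$ is an orthogonal projection. If $Ka=a$, then for every $N$
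$$
\|J_Na\|^2=\langle a,Ka\rangle\le\|E_NJ_Na\|^2 .
$$
This forces $E_NJ_Na=J_Na$, so $a\in\mathcal A$. Conversely, $a\in\mathcal A$ gives $K_Na=a$ for all $N$. Hence $K=\Pi$. Finally, the squared norm in (2.2) equals $i_N-\|\Pi s\|^2$. ∎

The theorem gives a central limit theorem conditional on the exact totals. We allow several totals, with no restriction except that their average size tends to infinity.

**THEOREM 2.2.** *Let $(X_i,t_i)$ be independent copies of $(X,t)$, where $t$ is a square integrable random vector with mean zero. Put $a=\Pi E(t\mid X)$, taken componentwise, and $\Sigma=\operatorname{Var}\{t-a(X)\}$. Divide $X_1,\ldots,X_N$ into $L=o(N)$ nonrandom groups, and let $\mathcal T_N$ be the $\sigma$-field of the group totals. Put $T_N=N^{-1/2}\sum t_i$ and $A_N=N^{-1/2}\sum a(X_i)$. Then, with $\Phi_\Sigma$ the $N(0,\Sigma)$ law,*
$$
E\{\varphi(T_N)\mid\mathcal T_N\}-\int\varphi(A_N+v)\,\Phi_\Sigma(dv)\to0\quad\text{in probability} \tag{2.6}
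$$
*for every continuous $\varphi$ of at most polynomial growth such that $\varphi(T_N)$ is uniformly integrable.*

PROOF. Fix a vector $\tau$. Put $u_i=\tau'\{t_i-a(X_i)\}$, $\sigma^2=\tau'\Sigma\tau$ and $s(X_1)=E(u_1\mid X_1)$. Then $\Pi s=0$.

Fix $r$ and divide each group into blocks of size $r$, leaving fewer than $r$ observations over. The leftover terms contribute $o(1)$ in $L^2$ to $N^{-1/2}\sum u_i$. Let $\mathcal B\supset\mathcal T_N$ be generated by the block totals and the leftover $X_i$. Let $R_l$ be the sum of the $u_i$ in block $l$, and put $\bar R_l=E(R_l\mid\mathcal B)$. The variance of $N^{-1/2}\sum\bar R_l$ is at most $i_r(s)$.

Given $\mathcal B$, the variables $N^{-1/2}(R_l-\bar R_l)$ are independent and centered. Their conditional variances have sum tending in probability to $\sigma^2-i_r(s)$, by the law of large numbers. Their conditional Lindeberg sum has expectation tending to zero, because the $R_l-\bar R_l$ have one fixed square integrable law. Lindeberg's theorem therefore gives
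$$
\limsup_N E\big|E(e^{\mathrm i\tau'(T_N-A_N)}\mid\mathcal B)-e^{-\sigma^2/2}\big|\le i_r(s)^{1/2}+i_r(s)/2 .
$$
The same bound holds with $\mathcal T_N$ in place of $\mathcal B$, and it tends to zero as $r\to\infty$ by Theorem 2.1.

Since $A_N$ is $\mathcal T_N$-measurable, (2.6) holds in $L^1$ for $\varphi(v)=e^{\mathrm i\tau'v}$. Fourier inversion extends it to smooth functions of compact support, and uniform approximation to continuous ones. The general case follows by truncation, since $T_N$ and $A_N$ are tight. ∎

**COROLLARY 2.1.** *Let $\{P_\beta\}$ be dqm at $\beta$ with score vector $s$. Put $I_\infty=\operatorname{Var}(\Pi s)$ and $A_N=N^{-1/2}\sum\Pi s(X_i)$. For totals as in Theorem 2.2, the log likelihood ratio of $\beta+h/\sqrt N$ to $\beta$ is*
$$
h'A_N-\tfrac12h'I_\infty h+o_p(1).
$$

PROOF. Take $t=s(X)$, and let $\Lambda_N$ be the likelihood ratio of the complete sample. By local asymptotic normality (van der Vaart (1998), Theorem 7.2), $\Lambda_N=\varphi(T_N)+o_p(1)$, where $\varphi(v)=\exp\{h'v-h'\operatorname{Var}(s)h/2\}$. Now $E\Lambda_N\le1$ and the limit law has mean one. So $\Lambda_N$ is uniformly integrable, and the singular part of the alternative has vanishing mass. The likelihood ratio of the totals is therefore $E(\Lambda_N\mid\mathcal T_N)+o_p(1)$.

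For each constant $C$, $\min(\Lambda_N,C)-\min(\varphi(T_N),C)\to0$ in $L^1$. Apply (2.6) to $\min(\varphi,C)$ and let $C\to\infty$. Since $\Sigma=\operatorname{Var}(s)-I_\infty$, the normal integral of $\varphi$ is $\exp(h'A_N-h'I_\infty h/2)$. ∎

*Note A.* Additive functions need not be affine. If $P$ is carried by $\{0,1,\sqrt2\}$, the total determines the three frequencies, and $\mathcal A=L_0^2$.

This also happens for continuous laws. Rudin (1960) constructed a compact subset of the line, linearly independent over the rationals, that carries a law whose characteristic function vanishes at infinity. For this law the total determines the unordered sample, so again $\mathcal A=L^2_0$. It has all moments and satisfies Cramér's condition, so Edgeworth expansions of every order hold for the distribution function of $S_N$. Even so, the limiting information exceeds the quasi-likelihood information whenever the score is not affine.

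## 3. Spread out distributions

From now on $G=\mathbb R^n$.

**DEFINITION 3.1.** A law $P$ is *spread out* if it is not carried by a hyperplane and, after an invertible affine change of coordinates,

(1) $P$ is carried by $\mathbb H=\mathbb R^q\times\mathbb Z^{n-q}$ for some $0\le q\le n$;

(2) some convolution power of $P$ is not singular with respect to the Haar measure of $\mathbb H$.

Nondegenerate lattice laws, laws with an absolutely continuous component, and products of these are spread out. Convolution powers of a spread out law are spread out.

With multi-index notation, define the Hermite polynomials by
$$
\exp(u'V^{-1}z-\tfrac12u'V^{-1}u)=\sum_\alpha u^\alpha H_\alpha(z;V)/\alpha!. \tag{3.1}
$$
For given $s$ and $k$, put
$$
p_V(z)=\sum_{|\alpha|=k}E\{s(X)X^\alpha\}\,H_\alpha(z;V)/\alpha!.
$$

**THEOREM 3.1.** *Let $P$ be spread out.*

(1) *$\mathcal A$ consists of the affine functions that belong to $L_0^2$.*

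(2) *Suppose $P$ has mean $\mu$ and finite variance matrix $V$, and put $Z_N=(S_N-N\mu)/\sqrt N$. Let $k\ge1$, and let $s\in L^2_0$ satisfy*
$$
E(s^2|X|^{2k-2})<\infty,\qquad E(sX^\alpha)=0\quad\text{for }|\alpha|<k. \tag{3.2}
$$
*Then $N^{k/2-1}U_N(s)-p_V(Z_N)\to0$ in probability, and $N^{k-2}U_N(s)^2$ is uniformly integrable. In particular, with $\xi=V^{-1/2}(X-\mu)$,*
$$
N^{k-2}EU_N(s)^2\to\sum_{|\alpha|=k}\{E(s\xi^\alpha)\}^2/\alpha!. \tag{3.3}
$$

The proof extracts a binomial variable from the total. We compute the score of one observation blurred by this variable, and then use Theorem 2.2 to return to the total.

The assertions are affinely invariant. We may thus suppose that $X\in\mathbb H$ and that the differences of the atoms of its last $n-q$ coordinates generate $\mathbb Z^{n-q}$. Let $\omega$ be a random vector whose first $q$ coordinates are independent sums of $k+1$ independent uniform variables on $(0,1)$, and whose other coordinates are zero.

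**LEMMA 3.1.** *For every bounded measurable $C\subset\mathbb H$, some convolution power of $P$ dominates a positive multiple of Haar measure on a translate of $C$.*

**LEMMA 3.2.** *Let $s\in L^2_0$, with $E(|s||X|^k)<\infty$ and $E(sX^\alpha)=0$ for $|\alpha|<k$. Put $s_N=s\,1\{|x|\le\sqrt N\}$. Let $B$ have $n$ independent binomial $(\nu,\frac12)$ coordinates, with $X,\omega,B$ independent. Put $\sigma=\sqrt\nu/2$ and $\zeta=(B-EB)/\sigma$. Then*
$$
\sigma^kE\{s_N(X)\mid X+\omega+B\}-p_I(\zeta)\to0\quad\text{in }L^2
$$
*as $N\to\infty$, uniformly for $\nu/N$ in a compact subset of $(0,\infty)$.*

PROOF OF THEOREM 3.1. At first we assume only (3.2) and $E(|s||X|^k)<\infty$. The $L^2$ norm of $N^{k/2-1}\sum(s-s_N)(X_i)$ is at most
$$
\{E(s^2|X|^{2k-2};|X|>\sqrt N)\}^{1/2}+E(|s||X|^k;|X|>\sqrt N),
$$
which tends to zero. Hence, in $L^2$,
$$
N^{k/2-1}U_N(s)=N^{k/2}E\{s_N(X_1)\mid S_N\}+o(1). \tag{3.4}
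$$

Let $\varepsilon$ be uniform on $\{0,1\}^n$. The law of $\omega+\varepsilon$ has bounded support and a bounded density on $\mathbb H$. By Lemma 3.1 there are $j$, $x_0$ and $0<c<1$ such that $S_j$ has the law of
$$
\Xi=\iota(x_0+\omega+\varepsilon)+(1-\iota)R .
$$
Here $\iota$ is Bernoulli with mean $c$, $R$ is some random vector, and $\iota,\omega,\varepsilon,R$ are independent.

Put $M=\lfloor(N-1)/j\rfloor$. We realize $S_N$ as the sum of $X_1$, independent copies $\Xi_1,\ldots,\Xi_M$ of $\Xi$, and fewer than $j$ further observations. Define
$$
\nu=\sum\iota_l,\qquad B=\sum\iota_l\varepsilon_l,\qquad T=(jM)^{-1/2}\sum\iota_l(\varepsilon_l-E\varepsilon),\qquad\gamma=\frac c{4j}.
$$

Condition on the $\iota_l$, with $\nu\ge1$, and let $\omega_*$ belong to the first block with $\iota_l=1$. Then $S_N$ is the sum of $X_1+\omega_*+B$ and a remainder independent of $(X_1,\omega_*,B)$. Let $\mathcal G$ be generated by the $\iota_l$ and these two summands, with $\omega_*=0$ when $\nu=0$.

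Lemma 3.2 applies to $E\{s_N(X_1)\mid\mathcal G\}$ on the event $\nu\ge cM/2$. The complement is independent of $X_1$ and has exponentially small probability, so its contribution is negligible. Also $\sigma^2/N\to\gamma$ in probability, $\zeta=(jM)^{1/2}T/\sigma$, and $T$ has bounded moments of every order. Since $\gamma^{-k/2}p_I(\gamma^{-1/2}v)=p_{\gamma I}(v)$, we get
$$
N^{k/2}E\{s_N(X_1)\mid\mathcal G\}-p_{\gamma I}(T)\to0\quad\text{in }L^2 .
$$
Conditioning on $S_N$ and using (3.4),
$$
N^{k/2-1}U_N(s)-E\{p_{\gamma I}(T)\mid S_N\}\to0\quad\text{in }L^2. \tag{3.5}
$$

To prove (1), take $k=1$. Let $s\in L^2_0$ vanish outside a ball and satisfy $E(sX)=0$. Then $p_{\gamma I}=0$, so $\Pi s=0$ by (3.5) and Theorem 2.1. An additive function is orthogonal to every such $s$, and is therefore almost surely affine on each ball. These affine functions agree for large balls because $P$ is not carried by a hyperplane. The converse inclusion is clear.

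Under the hypotheses of (2), $E(|s||X|^k)<\infty$ by the Cauchy–Schwarz inequality. So (3.5) holds, and it gives the uniform integrability.

Apply Theorem 2.2, with one group, to the pairs $(\Xi_l,\,j^{-1/2}\iota_l(\varepsilon_l-E\varepsilon))$. By (1), the projection $\Pi$ is linear regression on $\Xi$. The variance of $\iota(\varepsilon-E\varepsilon)$ and its covariance with $\Xi$ both equal $cI/4$, while $\operatorname{Var}\Xi=jV$. The approximating conditional law of $T$ is thus normal, with mean $\gamma V^{-1}Z_N+o_p(1)$ and variance $\gamma I-\gamma^2V^{-1}$. For a normal vector $T^*$ with this variance and with mean $\gamma V^{-1}z$,
$$
E\exp\{u'T^*/\gamma-|u|^2/(2\gamma)\}=\exp(u'V^{-1}z-\tfrac12u'V^{-1}u).
$$
By (3.1), $Ep_{\gamma I}(T^*)=p_V(z)$. Therefore
$$
E\Big\{p_{\gamma I}(T)\,\Big|\,\sum\Xi_l\Big\}-p_V(Z_N)\to0
$$
in probability, and in $L^1$ on each event $|Z_N|\le C$. The remaining summands of $S_N$ are independent of $(T,\sum\Xi_l)$. Conditioning on $S_N$ thus gives the same limit for $E\{p_{\gamma I}(T)\mid S_N\}$. With (3.5) this proves the convergence in (2). The central limit theorem and the orthogonality of the Hermite polynomials give (3.3). ∎

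**COROLLARY 3.1.** *Let $\{P_\beta\}$ be dqm at $\beta$, with locally bounded second moments, and let $P_\beta$ be spread out. Write $\dot\mu=\partial\mu/\partial\beta$. Then*
$$
I_\infty=W=\dot\mu'V^{-1}\dot\mu .
$$
*If $W$ is nonsingular, the limit law of every regular estimator based on the totals of Theorem 2.2 is the convolution of $N(0,W^{-1})$ with another law.*

PROOF. We have $E(Xs')=\dot\mu$, so $\Pi s=\dot\mu'V^{-1}(X-\mu)$ by Theorem 3.1(1). Now apply Corollary 2.1 and the convolution theorem of Hájek (1970). ∎

Under the assumptions of Vos (1992), Proposition 4.1, every minimum f-divergence estimator attains this bound. The competing estimators here are free to use the true family.

*Note B.* The exceptions in Note A disappear under an arbitrarily small recording error. Let $P$ be any law with finite nonsingular variance, and suppose that $S_N+\eta$ is observed, where $\eta$ is independent with a fixed density $\rho$. Then the information per observation tends to the squared norm of the projection of $s$ on the affine functions.

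To see this, recall that $(J_Ns)^2$ is uniformly integrable. If $s$ is affine, $J_Ns$ is a function of $S_N+\eta$ up to $o_p(1)$, so it keeps its information. It remains to show that $E(J_Ns\mid S_N+\eta)\to0$ in $L^1$ when $E(sX)=0$. This norm is the $L^1$ norm of the function $\sqrt N\,(sP)*P^{*(N-1)}*\rho$. Replacing $\rho$ by $\tilde\rho$ changes it by at most $\|s\|\,\|\rho-\tilde\rho\|_1$, so we may assume that the Fourier transform of $\rho$ has compact support $C$. The function is then bounded by
$$
\sqrt N\int_C|E(se^{\mathrm i\tau'X})|\,|Ee^{\mathrm i\tau'X}|^{N-1}d\tau .
$$
Both factors are periodic under the discrete group on which $|Ee^{\mathrm i\tau'X}|=1$. Near zero the first is $o(|\tau|)$ and the second is at most $e^{-cN|\tau|^2}$. The bound is therefore $o(N^{-n/2})$. Tightness of $(S_N+\eta-N\mu)/\sqrt N$ completes the argument.

*Note C.* For $k=2$, the exponent of $|X|$ in (3.2) cannot be lowered. Let $0<\epsilon<1$ and $b=8-\epsilon$. Let $P$ have density proportional to $(1+|x|)^{-b-1}$, and put $s=|x|^3-E|X|^3$. Then $E(sX)=0$, and $E(s^2|X|^r)<\infty$ for $0\le r<2-\epsilon$.

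For $x=N^{1/2+\delta}$ with $\delta>0$, we have $\Pr(|S_N|>x)\le CNx^{-b}$ (Nagaev (1979)). By symmetry, $\Pr(|S_N|>x\mid X_1)\ge\frac12$ when $|X_1|>x$. Hence
$$
E(U_N;|S_N|>x)\ge N(cx^{3-b}-CNx^{-b})\ge c'Nx^{3-b}
$$
for large $N$. The Cauchy–Schwarz inequality gives $EU_N^2\ge c''Nx^{\epsilon-2}$, which tends to infinity if $\delta$ is small.

## 4. Second order efficiency of minimum f-divergence estimators

We now index the family by its mean and put $Y=S_N/N$, so that $Z_N=\sqrt N(Y-\mu)$. The coordinates of $Y$ are the cells. We make the following assumptions.

ASSUMPTION 1. $\mathcal M\subset\mathbb R^n$ is open and connected. For each $\mu\in\mathcal M$, $P_\mu$ is spread out with mean $\mu$, and the family is dqm with scores $s_1,\ldots,s_n$.

ASSUMPTION 2. $E_\mu|X|^4$ is locally bounded, and $E_\mu(s_r^2|X|^2)<\infty$ for all $r$ and $\mu$.

ASSUMPTION 3. The variances $V^{ij}(\mu)$ and third cumulants $\kappa^{ijr}(\mu)$ are smooth.

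Put $g=V^{-1}$ and $\partial_r=\partial/\partial\mu^r$. We lower indices with $g$ and sum over repeated indices. Let $\nabla$ be the torsion-free connection with components
$$
\Gamma_{ijr}=-\partial_rg_{ij}-\kappa_{ijr}. \tag{4.1}
$$
We write $\Gamma(v,w)$ for the vector with components $\Gamma_{ijr}v^iw^j$.

**THEOREM 4.1.** *Under Assumptions 1–3, the score of the total for $\mu^r$ is*
$$
U_{N,r}=\sqrt N\,g_{ri}Z_N^i+\tfrac12\Gamma_{ijr}(Z_N^iZ_N^j-V^{ij})+o(1)\quad\text{in }L^2. \tag{4.2}
$$
*The Fisher information of the total has entries $Ng_{rs}+\frac12\Gamma_{ijr}\Gamma_{kls}V^{ik}V^{jl}+o(1)$.*

PROOF. Put $e=X-\mu$. Differentiating the first two moments gives $E(s_re^a)=\delta_r^a$ and $E(s_re^ae^b)=\partial_rV^{ab}$. Thus $\tilde s_r=s_r-g_{ra}e^a$ satisfies (3.2) with $k=2$, and
$$
g_{ia}g_{jb}E(\tilde s_re^ae^b)=g_{ia}g_{jb}\partial_rV^{ab}-\kappa_{ijr}=\Gamma_{ijr}.
$$
Theorem 3.1 gives (4.2) in probability. It holds in $L^2$ because $|Z_N|^4$ is uniformly integrable. Finally, $U_N(\tilde s_r)$ is exactly orthogonal to $Z_N$, so the information has no cross term. ∎

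We recall the construction of Vos (1992). Let $\eta=f(\mu)$ be a smooth diffeomorphism, and suppose that the metric $g$, written in the coordinates $\eta$, is the Hessian of a function $\phi$. With $\theta=\partial\phi/\partial\eta$, the f-divergence is
$$
\bar D_f(y,\mu)=\phi(f(y))-\phi(f(\mu))-\theta(\mu)'\{f(y)-f(\mu)\}.
$$
We do not require $V$ itself to have a quasi-likelihood. The estimating function of $\bar D_f$ is
$$
-\frac{\partial\bar D_f}{\partial\mu}=g\Big(\frac{\partial f}{\partial\mu}\Big)^{-1}\{f(y)-f(\mu)\}=g(y-\mu)+\tfrac12\Gamma^f(y-\mu,y-\mu)+O(|y-\mu|^3), \tag{4.3}
$$
where $\Gamma^f_{ijr}=\partial_i\partial_j\eta\cdot\partial_r\theta$. These are the components of the connection for which $\eta$ is affine.

Comparing (4.2) with (4.3) shows that $-N\partial\bar D_f(Y,\mu)/\partial\mu$ differs from the exact score by a nonrandom term plus $o_p(1)$ if and only if $\Gamma^f=\Gamma$ at $\mu$.

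Now let $\mu(\beta)$ be a regression model, that is, a smooth embedding of an open subset of $\mathbb R^m$ in $\mathcal M$, with $m<n$. Let $\mathcal E$ be the class of estimators $t(Y)$ with $t$ smooth near the model and
$$
t(\mu(\beta))=\beta,\qquad Dt(\mu(\beta))=W^{-1}\dot\mu'g. \tag{4.4}
$$
These are the smooth, Fisher consistent, first order efficient estimators. As in Vos (1992), $\hat\beta_f$ is the root of $\partial\bar D_f(y,\mu(\beta))/\partial\beta=0$ defined near the model by the implicit function theorem. It belongs to $\mathcal E$.

Following Rao (1962), the *loss* $\mathcal L(\hat\beta)$ of an estimator in $\mathcal E$ is the smallest variance matrix of the limit law of
$$
\dot\mu'U_N-NW(\hat\beta-\beta)-Q_0\{\sqrt N(\hat\beta-\beta)\} \tag{4.5}
$$
over vectors $Q_0$ of quadratic forms. Here $U_N$ is the exact score of the total. An estimator is *second order efficient* if its loss is smallest in $\mathcal E$ at every $\beta$.

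**PROPOSITION 4.1.** *Suppose Assumptions 1–3 hold. Let $Z$ be $N(0,V)$, and put $u=W^{-1}\dot\mu'gZ$ and $w=Z-\dot\mu u$. There is a smallest loss $\mathcal L_0$ in $\mathcal E$, and*
$$
\mathcal L(\hat\beta_f)=\mathcal L_0+\tfrac14\operatorname{Var}\{\dot\mu'(\Gamma-\Gamma^f)(w,w)\}. \tag{4.6}
$$

PROOF. For $\hat\beta=t(Y)$ put $Q=\dot\mu'\Gamma-WD^2t$. By (4.2), (4.4) and Taylor's theorem, (4.5) converges in law to a constant plus
$$
\{\tfrac12Q(\dot\mu u,\dot\mu u)-Q_0(u)\}+Q(\dot\mu u,w)+\tfrac12Q(w,w).
$$
Since $u$ and $w$ are independent centered normal vectors, the three terms are uncorrelated. The best $Q_0$ removes the first. Differentiating the second identity in (4.4) with respect to $\beta$ shows that $D^2t(\dot\mu u,\cdot)$ is the same throughout $\mathcal E$. So the second term has a variance $\mathcal L_0$ that does not depend on $t$.

For $\hat\beta_f$, substitute $y=\mu(\beta)+\epsilon w$ in the estimating equation. Since $\dot\mu'gw=0$, we have $t(y)=\beta+\frac12\epsilon^2D^2t(w,w)+o(\epsilon^2)$. On the model, the derivative of the estimating function in $\beta$ is $-W$. By (4.3), the terms in $\epsilon^2$ give $WD^2t(w,w)=\dot\mu'\Gamma^f(w,w)$. This proves (4.6). The same calculation shows that the root of $\dot\mu'\{g(y-\mu)+\frac12\Gamma(y-\mu,y-\mu)\}=0$ attains $\mathcal L_0$. ∎

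**THEOREM 4.2.** *Suppose Assumptions 1–3 hold and $n\ge2$.*

(1) *The estimator $\hat\beta_f$ is second order efficient in every regression model if and only if $\Gamma^f=\Gamma$ on $\mathcal M$. At most one f-divergence has this property.*

(2) *Such an f-divergence exists in a neighborhood of each point if and only if $\nabla$ has zero curvature.*

(3) *Suppose the cells are independent, the law of each depends only on its own mean, and $\mathcal M$ is a product of intervals. Then such an f-divergence exists on all of $\mathcal M$. If $V_i$ and $\kappa_i$ are the variance and third cumulant in cell $i$, it is given by*
$$
f_i'=V_i\exp\Big(-\int\frac{\kappa_i}{V_i^2}\Big),\qquad\bar D_f(y,\mu)=\sum_i\int_{\mu^i}^{y^i}\frac{f_i(y^i)-f_i(v)}{f_i'(v)V_i(v)}\,dv. \tag{4.7}
$$

PROOF. Sufficiency in (1) follows from (4.6). For necessity, use $g_{ij}=\partial_i\eta\cdot\partial_j\theta$ to write
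$$
\partial_rg_{ij}+\Gamma^f_{ijr}=\partial_i\partial_r\eta\cdot\partial_j\theta+\partial_i\eta\cdot\partial_j\partial_r\theta+\partial_i\partial_j\eta\cdot\partial_r\theta .
$$
The left side is symmetric in $i,j$, and the right side in $j,r$. By (4.1), $\Delta=\Gamma-\Gamma^f$ is therefore symmetric in all three indices.

Apply (4.6) to a line segment through $\mu$ in the direction $v$. Second order efficiency gives $\Delta_{ijr}w^iw^jv^r=0$ whenever $v'gw=0$. Hence the cubic form of $\Delta$ is constant on the connected set $w'gw=1$. The form is odd, so $\Delta=0$. Two transformations with the same connection differ by an affine map, and so have the same divergence. This proves (1).

The connection $\Gamma^f$ is flat, which gives necessity in (2). Conversely, if $\nabla$ is flat, choose local affine coordinates $\eta=f(\mu)$ ranging over a ball. From (4.1),
$$
(\nabla_rg)_{ij}=\partial_rg_{ij}+\partial_ig_{jr}+\partial_jg_{ri}+2\kappa_{ijr}
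$$
is symmetric in all indices. In the coordinates $\eta$, this says that the array of first derivatives of the metric is symmetric. So the metric is a Hessian, and $\bar D_f$ exists.

In (3), only the components $\Gamma_{iii}=V_i'/V_i^2-\kappa_i/V_i^3$ can be nonzero. For a componentwise transformation, the equation $\Gamma^f=\Gamma$ reads $f_i''/f_i'=V_i'/V_i-\kappa_i/V_i^2$. Integration gives (4.7). ∎

*Overdispersed Counts Example.* Suppose the cells are independent, with $V=\sigma^2\mu^d$ and $\kappa=c\sigma^4\mu^{2d-1}$. Then (4.7) is the divergence $\bar D_{\lambda,d}$ of Vos (1992) with power
$$
\lambda^*=1+d-c .
$$
By (4.6), the excess loss of any other power $\lambda$ is $(\lambda-\lambda^*)^2$ times a matrix that does not depend on $\lambda$.

Let the counts arise from a Poisson number of clusters whose size $J$ has a fixed law with four moments. Assumptions 1–3 hold, since the score is an affine function of the conditional expectation of the number of clusters. Here $d=1$ and $c=EJ\,EJ^3/(EJ^2)^2\ge1$, so $\lambda^*\le1$. Under this form of overdispersion, the minimum Pearson chi-square estimator ($\lambda=2$) never has smaller loss than the mql estimator ($\lambda=1$).

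For negative binomial counts with variance $\sigma^2\mu$, we have $c=2-1/\sigma^2$ and $\lambda^*=1/\sigma^2$. The dispersion $1.69$ of the ship damage data in Vos (1992) would give $\lambda^*=0.59$. The excess loss at $\lambda=2$ would then be about twelve times that at $\lambda=1$. Many of those counts are small, so these figures are only illustrative.

*Compositions Example.* Let $X$ be Dirichlet on $n+1\ge3$ categories, with mean $\mu$ and fixed precision $\tau$. Its second and third cumulants are those of one multinomial trial, multiplied by $1/(\tau+1)$ and $2/\{(\tau+1)(\tau+2)\}$ respectively. Hence $\Gamma_{ijr}=\{\tau/(\tau+2)\}\partial_rg_{ij}$. This is the multinomial $\alpha$-connection with $\alpha=(\tau-2)/(\tau+2)$. Its curvature is a nonzero multiple of $1-\alpha^2$ (Amari (1985)). Thus no f-divergence is second order efficient in all models, although a quasi-likelihood exists.

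## 5. Relationship to limit theorems for Fisher information

For a location family, $i_N$ is the Fisher information of the normalized sum. Its monotonicity is then due to Artstein et al. (2004), and its convergence to Johnson and Barron (2004). The constant term in Theorem 4.1 is, in that case, due to Bobkov, Chistyakov and Götze (2014). The special form of the location score lets them dispense with our mixed moment condition. Note C shows that general scores do not allow this.

The Hoeffding argument in (2.4) comes from Dembo, Kagan and Shepp (2001), whose result Courtade (2016) used to prove monotonicity. Johnson (2020) used the second order form of the argument to obtain a rate of convergence under a spectral gap condition, which forces all moments to be finite. He also noted that equality leads to the additive equation. The new step in Theorem 2.1 is that the limiting operator is always a projection. This removes the need for a gap, a density or a linear sample space.

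Classical results on conditioning by a sum, such as those of Zabell (1980) and Holst (1981), rest on local limit theorems. For a single total from a lattice or absolutely continuous law, those methods already lead one to expect the conclusion of Corollary 3.1. Le Cam and Yang (1988) give general conditions under which local asymptotic normality survives a loss of information. Corollary 2.1 shows that it always survives the passage to large totals, and identifies what remains. The extraction of a binomial component in Section 3 is a standard device from local limit theory (McDonald (1979)).

Duval and Hoffmann (2011) studied long increments of a compound Poisson process with intensity $\vartheta$ and symmetric jumps $\pm1$. Under a growth restriction, they found the asymptotic information $1/(2\vartheta^2)$ per increment. Formula (3.3) with $k=2$ gives this limit for the Fisher information whenever the jumps are centered, have finite positive variance, and are integer valued or have an absolutely continuous component.

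## 6. Conclusion and related research

For spread out laws and under the stated moment conditions, a total carries information of order $N$ about the mean, of order one about the variance, and of order $1/N$ about the skewness. Quasi-likelihood recovers the first of these. For independent cells, the divergence (4.7) also recovers the second.

The idea that higher moments should select $f$ is due to Vos (1992), and Vos (1991) studies the higher order properties of these estimators geometrically. The combination $VV'-\kappa$ is familiar from quadratic estimating equations (Firth (1987), Godambe and Thompson (1989)). The decomposition in Proposition 4.1 follows the pattern of Eguchi (1983) and Amari (1985) for curved exponential families. We claim no priority for these formal relationships. Section 4 adds the comparison with the exact likelihood of the totals, outside exponential families, and the resulting existence and uniqueness statements.

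The first order bound applies to all regular estimators, whereas the second order comparison is within the smooth class $\mathcal E$. Also, (4.7) requires the third cumulant. By (3.3) with $k=3$, the totals carry only bounded information about a parameter that leaves the first two moments fixed, unless their number is large compared with $N$. With a fixed number of cells, $f$ should therefore be chosen from knowledge of the mechanism or from disaggregated data.

## Appendix

PROOF OF LEMMA 3.1. Suppose $C\subset K\times F$, where $K$ is a ball in $\mathbb R^q$ and $F\subset\mathbb Z^{n-q}$ is finite. Each $z\in F$ can be written $u_z-v_z$, where $u_z$ and $v_z$ are sums of equally many atoms of the lattice part of $X$. Put $z_0=\sum_{z\in F}v_z$. All points of $z_0+F$ are then sums of the same number $j_1$ of atoms. So for some ball $K_1$, the law $P^{*j_1}$ charges $K_1\times\{z_0+z\}$ for every $z\in F$. This suffices if $q=0$.

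If $q>0$, some power of $P$ dominates a nonzero measure with a bounded density on a slice $\mathbb R^q\times\{z\}$. The convolution square of this measure has a continuous density. It therefore dominates a multiple of Lebesgue measure on a ball in a slice. Higher powers do so on balls of any radius. Take a radius exceeding the sum of the radii of $K$ and $K_1$, and convolve with $P^{*j_1}$. ∎

PROOF OF LEMMA 3.2. It suffices to treat an arbitrary sequence $\nu=\nu_N$ with $\nu/N$ in the given compact set. The positive constants $c,C$ do not depend on $N$.

Let $b(y)$ be the probability function of $B$, extended to $y\in(0,\nu)^n$ by the gamma function. Put $z=(y-EB)/\sigma$. Then $\log b$ is a sum of even functions of the coordinates of $z$. On the cube $\max_r|y^r-\nu/2|\le\nu/3$, the usual polygamma estimates show that these functions have second derivatives between $-C$ and $-c$, tending to $-1$ uniformly for bounded $z$. Their derivatives of order $l\ge3$ are $O(\nu^{1-l/2})$. Consequently, on this cube,
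$$
b(y)\le C\sigma^{-n}e^{-c|z|^2},\qquad |h_\alpha(z)|\le C(1+|z|)^{|\alpha|}\quad(|\alpha|\le k+1), \tag{A.1}
$$
where $h_\alpha(z)=(-\sigma)^{|\alpha|}\partial^\alpha b(y)/b(y)$. Moreover, $h_\alpha(z)\to H_\alpha(z;I)$ uniformly for bounded $z$.

Call $y$ *central* if $\max_r|y^r-\nu/2|\le\nu/4$. For central $y$ and $|v|\le C\sigma$, the same estimates give
$$
|\log b(y+v)-\log b(y)|\le C(1+|z|)|v|/\sigma. \tag{A.2}
$$

Let $d$ be the density of $\omega$ on $\mathbb H$. For every polynomial $Q$ of degree at most $k$ and every $v\in\mathbb H$, the classical spline identity
$$
\sum_{w\in\mathbb Z^n}Q(v-w)\,d(v-w)=EQ(\omega) \tag{A.3}
$$
holds. In a lattice coordinate it is trivial. In a continuous coordinate it follows from Poisson summation, because the characteristic function of a sum of $k+1$ uniform variables has zeros of order $k+1$ at the nonzero multiples of $2\pi$.

The density of $\omega+B$ is $\psi(y)=\sum_wb(w)d(y-w)$. Let $y\in\mathbb H$ be central, and let $x\in\mathbb H$ with $|x|\le\sqrt N$. Only terms with $|y-w|\le|x|+C$ contribute to $\psi(y-x)$. Expand $b(w)$ about $y$ to order $k$ and use (A.1)–(A.3). This gives
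$$
\frac{\psi(y-x)}{b(y)}=\sum_{|\alpha|\le k}\frac{h_\alpha(z)\,E(x+\omega)^\alpha}{\sigma^{|\alpha|}\,\alpha!}+O\Big\{\frac{(1+|x|)^{k+1}}{\sigma^{k+1}}e^{C|z|}\Big\}. \tag{A.4}
$$

Put $A(y)=E\{s_N(X)\psi(y-X)\}$ and $D(y)=E\psi(y-X)$. Then $D$ is the density of $Y^*=X+\omega+B$, and the conditional expectation in the lemma is $A(Y^*)/D(Y^*)$.

Multiply (A.4) by $\sigma^ks_N(x)$ and integrate with respect to $P$. For $|\alpha|<k$ we have $E\{s(X)(X+\omega)^\alpha\}=0$, so
$$
\sigma^{k-|\alpha|}\,|E\{s_N(X)(X+\omega)^\alpha\}|\le CE(|s||X|^k;|X|>\sqrt N)\to0 .
$$
For $|\alpha|=k$, $E\{s_N(X)(X+\omega)^\alpha\}\to E(sX^\alpha)$. For the remainder, $\sigma^{-1}E\{|s_N|(1+|X|)^{k+1}\}\to0$ by dominated convergence. Thus, uniformly for central $y$,
$$
\frac{\sigma^kA(y)}{b(y)}=\sum_{|\alpha|=k}\frac{E(sX^\alpha)\,h_\alpha(z)}{\alpha!}+o(1)\,e^{C|z|}. \tag{A.5}
$$

By (A.3) with $Q=1$, $\psi(y-x)$ is a weighted average of values $b(w)$ with $|w-y|\le|x|+C$. Restrict $X$ to a fixed ball of positive probability, and use (A.2) and $|z|\le C\sigma$. We obtain $D(y)\ge cb(y)$ for central $y$. For bounded $z$, the ratio $\psi(y-x)/b(y)$ is bounded uniformly in $x$, and it tends to one for each fixed $x$. So $D(y)/b(y)\to1$ uniformly for bounded $z$.

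At $y=Y^*$ we have $z-\zeta=(X+\omega)/\sigma\to0$ in probability. Hence (A.5) proves the lemma with convergence in probability.

It remains to check that the squares are uniformly integrable. This is clear for $p_I(\zeta)^2$. The variable $(\sigma^kA/D)^2(Y^*)$ is bounded on $|z|\le K$. Its expectation over the central points with $|z|>K$ is
$$
\int\frac{\sigma^{2k}A^2}{D}\,dy\le C\int_{|z|>K}\sigma^{-n}e^{C|z|-c|z|^2}\,dy,
$$
where $dy$ is Haar measure. This is uniformly small for large $K$. By Jensen's inequality, its expectation over the noncentral points is at most
$$
\sigma^{2k}E(s_N^2;Y^*\text{ not central})\le\sigma^{2k}\|s\|^2\Pr(\max_r|B^r-\nu/2|>\nu/5)
$$
for large $N$, and this tends to zero. ∎
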